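# On Solving Generalized Nash Equilibrium Problems via Optimization on Unbounded Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study jointly convex generalized Nash equilibrium problems with continuously differentiable payoffs. Panicucci, Pappalardo and Passacantando proved that a descent method based on the regularized Nikaido-Isoda function finds normalized equilibria if the feasible set is bounded and an inequality holds along regularized best responses. We weaken this inequality by an arbitrary factor $\kappa\in(0,1]$. We also replace boundedness by either of two conditions: the Nikaido-Isoda function grows sublinearly in its second argument, or it is uniformly weakly convex in its first argument and the gap is finite somewhere. A modified method then drives the regularized gap to zero, and it approaches the set of normalized equilibria whenever this set is nonempty and bounded. Neither monotonicity nor a Minty solution is needed. If the Nikaido-Isoda function has an $L$-Lipschitz gradient and a normalized equilibrium lies within distance $R$ of the starting point, then under the same inequality a second method reaches a regularized gap $O(L\min\{R^2/(\kappa^2K),\,D^2/(\kappa^4K^2)\})$ with $O(K)$ regularized best responses and gradients. Here $D\le\infty$ is the diameter of the feasible set. For fixed $\kappa$, this is the best dimension-free rate for deterministic methods.

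**Keywords.** Generalized Nash equilibrium problem, Nikaido-Isoda function, descent method, unbounded feasible set, oracle complexity.

**AMS Subject classification.** 90C30 - 90C60 - 91A10.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), the choices of the rivals affect both the payoff and the feasible strategies of each player. We consider the jointly convex case. Player $i\in\{1,\dots,N\}$ controls the block $x_i\in\mathbb R^{n_i}$ of $x=(x_i,x_{-i})\in\mathbb R^n$ and minimizes $\theta_i(\cdot,x_{-i})$ subject to $(x_i,x_{-i})\in X$. Our standing hypotheses are that $X$ is nonempty, closed and convex, and that each $\theta_i$ is of class $C^1$ on $\mathbb R^n$ and convex in $x_i$.

The Nikaido-Isoda function [15] and the gap function are
$$\Psi(x,y)=\sum_{i=1}^N[\theta_i(x)-\theta_i(y_i,x_{-i})],\qquad \psi(x)=\sup_{y\in X}\Psi(x,y).$$
A point $x\in X$ with $\psi(x)=0$ is a normalized Nash equilibrium (NNE). Every such point solves the GNEP, and we write $S$ for the set of them. For $\alpha>0$ put
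$$\Psi_\alpha(x,y)=\Psi(x,y)-\frac\alpha2\|y-x\|^2,\qquad \psi_\alpha(x)=\max_{y\in X}\Psi_\alpha(x,y).\tag{1}$$
The unique maximizer $y^\alpha(x)$ is the regularized best response, and we set $d^\alpha(x)=y^\alpha(x)-x$. On $X$ one has $0\le\psi_\alpha\le\psi$, and $\psi_\alpha$ vanishes exactly on $S$ [7].

By strong concavity, $y^\alpha(x)$ is continuous in $(x,\alpha)$. By Danskin's theorem [6], $\psi_\alpha(x)$ is of class $C^1$ in $(x,\alpha)$, with
$$\nabla\psi_\alpha(x)=\nabla_x\Psi(x,y^\alpha(x))+\alpha d^\alpha(x),\qquad \partial_\alpha\psi_\alpha(x)=-\tfrac12\|d^\alpha(x)\|^2.\tag{2}$$
Optimality of $y^\alpha(x)$ and strong concavity give, for all $y\in X$,
$$\langle\nabla_y\Psi(x,y^\alpha(x))-\alpha d^\alpha(x),\,y-y^\alpha(x)\rangle\le0,\tag{3}$$
$$\Psi_\alpha(x,y)\le\psi_\alpha(x)-\frac\alpha2\|y-y^\alpha(x)\|^2.\tag{4}$$

Von Heusinger and Kanzow [8] minimize $\psi_\alpha$ along $d^\alpha$. They allow $X$ to be unbounded, but they need a strict inequality which forces all stationary points of $\psi_\alpha$ to be NNE and fails for bilinear zero-sum games. The complexity bounds for gap minimization in [12, 20] also yield solutions through conditions that exclude other stationary points.

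Panicucci, Pappalardo and Passacantando [17], following an idea of Zhu and Marcotte [21], let $\alpha$ tend to zero and use a nonstrict inequality that permits such stationary points. Their Theorem 3.2 states that, if $X$ is bounded, the cluster points of their method are NNE. It gives no rate. The related methods for equilibrium problems in [3, 4] also work on bounded sets.

More is known when the pseudo-gradient $F=(\nabla_{x_i}\theta_i)_{i=1}^N$ is monotone. Latafat, Tatarenko and Bemporad [11] recently gave corrected best response methods that converge on unbounded sets. They obtain $\psi_\alpha(x^k)=o(1/k)$ under Lipschitz coupling and a condition that implies monotonicity. For monotone Lipschitz $F$, the accelerated methods of [5] yield the rate $O(1/k^2)$. These results do not cover the class of [17], in which there need not even be a Minty solution, that is, a point $x^*\in X$ with $\langle F(x),x-x^*\rangle\ge0$ on $X$.

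Our aim is to extend the theorem of [17] to unbounded sets, under a weaker inequality, and to determine the complexity of the resulting class when $\nabla\Psi$ is Lipschitz. The algorithm has to be modified, because the original one can stall on an unbounded set. Section 2 presents the assumptions and some examples. Section 3 gives the descent method and its convergence for $C^1$ payoffs. Section 4 proves matching upper and lower complexity bounds.

## 2 Main assumption

We assume that there is $\kappa\in(0,1]$ such that, for all $\alpha>0$ and $x\in X$, the point $y=y^\alpha(x)$ satisfies
$$\sum_{i=1}^N\langle\nabla\theta_i(x)-\nabla\theta_i(y_i,x_{-i}),x-y\rangle\ \ge\ \kappa\sum_{i=1}^N\big[\theta_i(x)-\theta_i(y_i,x_{-i})-\langle\nabla_{x_i}\theta_i(y_i,x_{-i}),x_i-y_i\rangle\big].\tag{5}$$
The assumption of [17] is the case $\kappa=1$. The sum on the right is nonnegative, so (5) becomes weaker as $\kappa$ decreases. The assumption of [8] is that the left side is positive whenever $y\ne x$. In terms of $\Psi$, inequality (5) reads
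$$\langle\nabla_x\Psi(x,y),y-x\rangle\le-\kappa\Psi(x,y)-(1-\kappa)\langle\nabla_y\Psi(x,y),y-x\rangle.\tag{6}$$

In place of boundedness of $X$ we use either one of the following conditions.

**(H1)** For all $x\in X$ and $\varepsilon>0$, $\ \sup_{y\in X}[\Psi(x,y)-\varepsilon\|y-x\|]<\infty$.

**(H2)** The gap $\psi$ is finite at some point of $X$, and there is $\lambda\ge0$ such that $\Psi(\cdot,y)+\frac\lambda2\|\cdot\|^2$ is convex on $X$ for every $y\in X$.

Condition (H1) holds if $X$ is bounded, and also if the payoffs are bounded below. Condition (H2) holds if a NNE exists and the payoffs have Lipschitz gradients.

**Example 2.1.** Let the payoffs be quadratic, so that (H2) holds whenever $S\neq\emptyset$. Let $A$ be the Jacobian of $F$ and $B$ its block diagonal part. With $d=y-x$, inequality (5) becomes $\langle d,Ad\rangle\ge\frac\kappa2\langle d,Bd\rangle$. Hence every positive definite $A$ satisfies (5) for some $\kappa$.

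For instance, let $X=\mathbb R^2$ and $\theta_i(x)=\frac12x_i^2+\frac34x_1x_2$ for $i=1,2$. Then (5) holds with $\kappa=1/2$. It fails with $\kappa=1$ at $x=(1,-1)$, where $d$ is parallel to $x$.

**Example 2.2.** If every $\Psi(\cdot,y)$ is convex, then (5) holds with $\kappa=1$ [17, Proposition 2.1], and (H2) holds whenever $S\ne\emptyset$. This covers the game $\theta_1=x_1x_2=-\theta_2$ on $X=\mathbb R^2$, for which $S=\{0\}$ and $\psi_\alpha=\frac\alpha2\|d^\alpha\|^2$. The algorithm of [17] moves only if $\frac\alpha2\|d^\alpha\|^2<(1-\eta)\psi_\alpha$, where $\eta\in(0,1)$. In this game it therefore never leaves its starting point.

**Example 2.3.** Let $X=\mathbb R^3$, $z=(x_2,x_3)$, $b(z)=3(\sqrt{1+\|z\|^2}-1)$, and
$$\theta_1=\tfrac12x_1^2-x_1b(z),\qquad\theta_2=\tfrac12x_2^2+3x_2x_3,\qquad\theta_3=\tfrac12x_3^2-3x_2x_3.$$
Here $\psi=\frac12\|F\|^2$, so (H1) holds and $S=\{0\}$. Since $d^\alpha=-F/(1+\alpha)$, inequality (5) with $\kappa=1$ reduces to
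$$F_1\,\langle\nabla b,(F_2,F_3)\rangle\le\tfrac12\|F\|^2 .$$
This is true because $|\langle\nabla b,(F_2,F_3)\rangle|\le3\|z\|\le\|(F_2,F_3)\|$.

A Minty solution would belong to $S$. However, for $x_1=b(z)/2$ and large $\|z\|$ we have $\langle F(x),x\rangle=\|z\|^2-b(z)^2/4<0$, so there is none. Now add two players with payoffs $\pm x_4x_5$ and strategies in $[-1,1]$. The new game still satisfies (5) and (H1), has a unique NNE and has no Minty solution. It also violates the assumption of [8].

The next example shows why some condition must accompany (5).

**Example 2.4.** Let $X=\mathbb R^2$, $\theta_1=x_1g(x_2)$ and $\theta_2=0$, where $g$ is any smooth function. Both sides of (5) vanish, and $\psi_\alpha=g(x_2)^2/(2\alpha)$. Suppose that for $g\equiv1$ a deterministic method keeps the second coordinate of its iterates and evaluation points outside an open interval. Modifying $g$ on a compact subinterval creates equilibria without changing the run. Thus (5) alone does not allow us to avoid a dense search.

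The same argument applies to $\theta_1=e^{-x_1}g(x_2)$, $\theta_2=0$ on $[0,\infty)\times\mathbb R$, with $g\ge0$. Here (5) and (H1) hold, and $S=\{x\in X:g(x_2)=0\}$. Hence, without a dense search, $\operatorname{dist}(x^k,S)\to0$ cannot be guaranteed when $S$ is unbounded.

We shall repeatedly use the function
$$G_\alpha(x)=\psi_\alpha(x)-\frac\alpha2\|d^\alpha(x)\|^2 .$$
By (2), and by (4) with $y=x$,
$$\partial_\alpha[\alpha\psi_\alpha(x)]=G_\alpha(x)\ge0\qquad\text{for all }x\in X.\tag{7}$$

**Proposition 2.1.** *Under (H1), $\alpha\psi_\alpha\to0$ as $\alpha\downarrow0$, uniformly on compact subsets of $X$. Under (H2), the function $\psi_\alpha+\frac{\lambda+\alpha}2\|\cdot\|^2$ is convex on $X$.*

*Proof.* If $\Psi(x,y)\le C+\varepsilon\|y-x\|$ for all $y\in X$, then $\alpha\psi_\alpha(x)\le\alpha C+\varepsilon^2/2$. So (H1) gives pointwise convergence. It is uniform on compact sets by (7) and Dini's theorem. Under (H2), the stated function is a supremum of convex functions. □

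## 3 Solution method

The first result says that $d^\alpha$ is a descent direction when $G_\alpha$ is positive. It also says that small values of $G_\alpha$ and $\alpha\psi_\alpha$ certify an approximate equilibrium, whatever the size of $X$.

**Theorem 3.1.** *Let (5) hold. For $x\in X$, $\alpha,\bar\alpha>0$ and $y=y^\alpha(x)$ we have*
$$\langle\nabla_x\Psi(x,y),y-x\rangle\le-\kappa\Psi(x,y)-(1-\kappa)\alpha\|y-x\|^2,\tag{8}$$
$$\langle\nabla\psi_\alpha(x),d^\alpha(x)\rangle\le-\kappa G_\alpha(x),\tag{9}$$
$$\psi_{\bar\alpha}(x)\le G_\alpha(x)+\frac{\alpha}{\bar\alpha}\,\psi_\alpha(x).\tag{10}$$

*Proof.* Put $d=y-x$. Testing (3) at $x$ gives $\langle\nabla_y\Psi(x,y),d\rangle\ge\alpha\|d\|^2$, so (6) implies (8). Adding $\alpha\|d\|^2$ to both sides gives (9), because $G_\alpha(x)=\Psi(x,y)-\alpha\|d\|^2$.

Expanding the squares in (4) yields $\Psi(x,u)\le G_\alpha(x)+\alpha\langle d,u-x\rangle$ for all $u\in X$. Hence $\psi_{\bar\alpha}(x)\le G_\alpha(x)+\alpha^2\|d\|^2/(2\bar\alpha)$. Since $\frac\alpha2\|d\|^2\le\psi_\alpha(x)$, we obtain (10). □

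By (10), it is not necessary to make $\psi_\alpha$ itself small. We keep the two loops and the search direction of [17], but we end the inner loop by a test on $G_\alpha$ and we safeguard its starting point.

**Algorithm 1**

0. (Initial step) Take $x^0\in X$, $\beta\in(0,\kappa)$, $\gamma\in(0,1)$, and positive sequences $\{\alpha_k\}$, $\{\delta_k\}$ decreasing to $0$. Set $k=1$.

1. (Safeguard) If (H1) is used, set $p^k=x^0$. If (H2) is used, let $p^k\in X$ minimize the strongly convex function $\psi_{\alpha_k}(x)+(\lambda+\alpha_k)\|x-x^0\|^2$ over $X$, up to an error of at most $1$ in value.

2. (Descent on $\psi_{\alpha_k}$)

   2a. Let $z^0$ be whichever of $p^k$ and $x^{k-1}$ has the smaller value of $\psi_{\alpha_k}$. Set $\ell=0$.

   2b. If $G_{\alpha_k}(z^\ell)\le\delta_k$, set $x^k=z^\ell$, increase $k$ by one and go to step 1.

   2c. Put $d^\ell=d^{\alpha_k}(z^\ell)$. Let $t_\ell$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with
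   $$\psi_{\alpha_k}(z^\ell+td^\ell)\le\psi_{\alpha_k}(z^\ell)-\beta t\,G_{\alpha_k}(z^\ell).$$
   Set $z^{\ell+1}=z^\ell+t_\ell d^\ell$, increase $\ell$ by one and go to step 2b.

To prevent the iterates from escaping to infinity we need a property of the sublevel sets of $\psi_\alpha$. Connectedness of sublevel sets has been studied for invex functions [19], but $\psi_\alpha$ can have stationary points that are not global minimizers [17, Example 2.6]. We therefore use a deformation that moves $x$ and $\alpha$ together.

**Proposition 3.1.** *Let (5) and one of (H1), (H2) hold, and let $\bar\alpha>0$. Then every strict sublevel set of $\psi_{\bar\alpha}$ in $X$ is path connected. If $S$ is nonempty and bounded, then $\operatorname{dist}(x^k,S)\to0$ for every sequence in $X$ with $\psi_{\bar\alpha}(x^k)\to0$.*

*Proof.* Put $V(x,\alpha)=\alpha\psi_\alpha(x)$, and let $z,z'\in X$ satisfy $V(\cdot,\bar\alpha)<c$. By (7), $V<c$ on $\{z,z'\}\times(0,\bar\alpha]$.

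There is $a\in(0,\bar\alpha)$ such that $V(\cdot,a)<c$ on the segment $[z,z']$. Under (H1) this is immediate from Proposition 2.1. Under (H2), that proposition and (7) give, on the segment,
$$V(\cdot,a)\le\max\{V(z,\bar\alpha),V(z',\bar\alpha)\}+\tfrac18a(\lambda+a)\|z-z'\|^2 ,$$
and it suffices to take $a$ small. Thus $V\le c'$, for some $c'<c$, on the polygonal path $\Gamma$ through $(z,\bar\alpha)$, $(z,a)$, $(z',a)$, $(z',\bar\alpha)$.

We now push $\Gamma$ to the level $\bar\alpha$. For $t\in[0,1]$ define
$$M_t(x,\alpha)=(x+td^\alpha(x),\,e^{\kappa t}\alpha).$$
The derivative $\partial_tV(M_t(x,\alpha))$ is continuous in $(x,\alpha,t)$. At $t=0$ it equals $\alpha\langle\nabla\psi_\alpha(x),d^\alpha(x)\rangle+\kappa\alpha G_\alpha(x)$, which is nonpositive by (9). Let
$$T(\alpha)=\kappa^{-1}\log(\bar\alpha/\alpha),\qquad\delta=\frac{c-c'}{2T(a)},$$
$$C=\{(x,\alpha)\in X\times[a,\bar\alpha]:\operatorname{dist}(x,[z,z'])\le T(a)\sqrt{2c}/a\}.$$
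Since $C$ is compact, there is $\bar t\in(0,1]$ such that $V\circ M_t\le V+\delta t$ on $C$ for all $t\in[0,\bar t]$.

Fix an integer $m\ge T(a)/\bar t$. Starting from $(x,\alpha)\in\Gamma$, apply $m$ times the map $M_t$ with the fixed step $t=T(\alpha)/m$. At any point of $C$ where $V<c$, the direction has norm at most $\sqrt{2c}/a$ by (7). By induction, all the points obtained lie in $C$ and satisfy $V\le c'+\delta T(a)<c$. The last point has second component $\bar\alpha$ and depends continuously on $(x,\alpha)$. It equals $(x,\alpha)$ when $\alpha=\bar\alpha$. So the image of $\Gamma$ joins $z$ to $z'$ within $\{x\in X:V(x,\bar\alpha)<c\}$.

Finally, let $S$ be nonempty and bounded, and let $r>0$. By compactness there is $c>0$ such that $\psi_{\bar\alpha}\ge c$ on $\{x\in X:\operatorname{dist}(x,S)=r\}$. The connected set $\{x\in X:\psi_{\bar\alpha}(x)<c\}$ contains $S$ and has no point at distance $r$ from $S$. Hence all its points are at distance less than $r$ from $S$. □

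**Theorem 3.2.** *Let (5) and one of (H1), (H2) hold. Then every line search and every inner loop of Algorithm 1 is finite, and:*

*(i) $\psi_{\bar\alpha}(x^k)\to0$ for every $\bar\alpha>0$, and every cluster point of $\{x^k\}$ is a NNE;*

*(ii) if $S$ is nonempty and bounded, then $\{x^k\}$ is bounded and $\operatorname{dist}(x^k,S)\to0$.*

*Proof.* Fix $k$ and write $\alpha=\alpha_k$. At step 2c we have $G_\alpha(z^\ell)>\delta_k$, so the line search is finite by (9) and $\beta<\kappa$.

Suppose that the inner loop is infinite. Summing the decreases gives $\beta\delta_k\sum_\ell t_\ell\le\psi_\alpha(z^0)$. By (7), $\|d^\ell\|^2\le2\psi_\alpha(z^0)/\alpha$. Hence $t_\ell\to0$ and $z^\ell$ converges to some $\bar z\in X$, with $G_\alpha(\bar z)\ge\delta_k$. For large $\ell$ the step $t_\ell/\gamma$ was rejected, so the mean value theorem gives $\omega_\ell\in(0,t_\ell/\gamma)$ with
$$\langle\nabla\psi_\alpha(z^\ell+\omega_\ell d^\ell),d^\ell\rangle>-\beta G_\alpha(z^\ell).$$
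In the limit, (9) yields $-\kappa G_\alpha(\bar z)\ge-\beta G_\alpha(\bar z)$, a contradiction.

Thus $x^k$ is defined for every $k$, and $\psi_{\alpha_k}(x^k)\le\psi_{\alpha_k}(p^k)$. By (10),
$$\psi_{\bar\alpha}(x^k)\le\delta_k+\frac{\alpha_k}{\bar\alpha}\,\psi_{\alpha_k}(p^k).\tag{11}$$

*Case 1: (H1).* We have $p^k=x^0$, and the right side of (11) tends to zero by Proposition 2.1.

*Case 2: (H2).* Take $u\in X$ with $\psi(u)<\infty$. Step 1 gives
$$\psi_{\alpha_k}(p^k)\le1+\psi(u)+(\lambda+\alpha_1)\|u-x^0\|^2,$$
so again the right side of (11) tends to zero.

Continuity of $\psi_{\bar\alpha}$ completes the proof of (i), and Proposition 3.1 gives (ii). □

**Remark 3.1.** The hypotheses of [17, Theorem 3.2] are the special case in which $\kappa=1$ and $X$ is bounded. Under (H1), Algorithm 1 is derivative-free in the same sense as the method of [17]: it uses only regularized best responses and values of $\psi_\alpha$.

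## 4 Complexity results

In this section we assume that, for some $L>0$,
$$\nabla\Psi\text{ is }L\text{-Lipschitz on }X\times X.\tag{12}$$
We measure accuracy by $\psi_L$, since $\psi$ may be infinite outside $S$, as in the bilinear game of Example 2.2.

The proof of Proposition 3.1 suggests that $\alpha$ should be *increased* along the descent, so that $\alpha\psi_\alpha$ hardly grows. We discretize this motion, using the previous response as a prediction of the next one. The prediction device is due to Popov [18]. Averaging of regularized responses appears in Nesterov's excessive gap technique [14], and the gap serves as a Lyapunov function for best response dynamics in [9]. In convex minimization, increasing regularization is used to obtain small gradients in [1], and a bound on the initial gap is converted into a gradient bound in [10].

Given an integer $K\ge1$, set
$$\tau=\frac{\kappa}{20\sqrt K},\qquad s_j=1+(K-j)\tau,\qquad a_j=\frac L{s_j^2}\qquad(0\le j\le K),$$
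and define $t_j>0$ by $a_{j-1}=(1-\kappa t_j)a_j$ for $1\le j\le K$. A *sweep of length $K$* from $w^0\in X$ starts with $z^0=w^0$, $y^0=y^{a_0}(z^0)$, and computes for $j=1,\dots,K$
$$z^j=(1-t_j)w^{j-1}+t_jy^{j-1},\qquad y^j=y^{a_j}(z^j),\qquad w^j=(1-t_j)w^{j-1}+t_jy^j.$$

**Proposition 4.1.** *If (5) and (12) hold, then all points of the sweep belong to $X$ and*
$$\psi_L(w^K)\le\frac{600}{\kappa^2K}\,\psi_{a_0}(w^0).$$

*Proof.* We have $\kappa t_j=1-s_j^2/s_{j-1}^2\le2\tau/s_{j-1}$, so $t_js_{j-1}\le1/(10\sqrt K)$. Since $1\le s_j\le1+\sqrt K/20$, it follows that
$$a_j\le L,\qquad t_j\le\frac{Lt_j}{a_j}\le\frac18,\qquad\frac{Lt_j^2}{a_{j-1}}\le\frac1{100K}.\tag{13}$$
In particular, all points belong to $X$. Put $e_0=t_0=0$, $e_j=\|y^j-y^{j-1}\|$ for $j\ge1$, and
$$r_j=\|w^j-y^j\|,\qquad Q_j=\Psi_{a_j}(w^j,y^j)+\frac{a_j}4e_j^2.$$

*Step 1: $Q_j$ bounds the gap.* Since $\|w^j-z^j\|=t_je_j$, the gradient of $y\mapsto\Psi_{a_j}(w^j,y)-\Psi_{a_j}(z^j,y)$ has norm at most $(L+a_j)t_je_j\le a_je_j/4$ on $X$. Together with (4) at $z^j$, this gives for all $y\in X$
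$$\begin{aligned}\Psi_{a_j}(w^j,y)&\le\Psi_{a_j}(w^j,y^j)-\frac{a_j}2\|y-y^j\|^2+\frac{a_j}4e_j\|y-y^j\|\\&\le Q_j-\frac{3a_j}8\|y-y^j\|^2-\frac{a_j}8e_j^2.\end{aligned}\tag{14}$$
Maximizing over $y$, and separately taking $y=w^j$, we get
$$\psi_{a_j}(w^j)\le Q_j,\qquad3r_j^2+e_j^2\le8Q_j/a_j.\tag{15}$$

*Step 2: one iteration.* Fix $j\ge1$. Write $t,a,z,y,e$ for the quantities with index $j$, and $a',z',y',e',w,r$ for those with index $j-1$. Then
$$\|z-w\|=tr,\qquad\|z-y'\|\le r,\qquad\|z'-y'\|\le r+e',\qquad\|y-w\|\le r+e.$$
Let $p=\nabla_x\Psi(z,y)$, and note that
$$w^j-z-(1-\kappa t)(w-z)=t(y-z)+(1-\kappa)t^2(y'-w).$$
We linearize $\Psi(\cdot,y)$ at $z$, bound the two remainders by (12), and apply (8) at $z$:
$$\begin{aligned}\Psi(w^j,y)-(1-\kappa t)\Psi(w,y)&\le\kappa t\Psi(z,y)+t\langle p,y-z\rangle+(1-\kappa)t^2\langle p,y'-w\rangle+\tfrac L2t^2(r^2+e^2)\\&\le-(1-\kappa)ta\|y-z\|^2+(1-\kappa)t^2\langle p,y'-w\rangle+\tfrac L2t^2(r^2+e^2).\end{aligned}\tag{16}$$

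Let $q=\nabla_y\Psi(z',y')$. Condition (3) at $z'$, tested at $w$, gives $\langle-q,y'-w\rangle\le L(r+e')r$. Since $\Psi$ vanishes on the diagonal, $\nabla_x\Psi(y',y')+\nabla_y\Psi(y',y')=0$. Hence $\|p+q\|\le L(r+e)+L(r+e')$, and therefore
$$\langle p,y'-w\rangle\le Lr(3r+e+2e').\tag{17}$$

For the regularization terms we use $w^j-y=(1-t)(w-y)$ and $a'=(1-\kappa t)a$:
$$\begin{aligned}-\frac a2\|w^j-y\|^2+(1-\kappa t)\frac{a'}2\|w-y\|^2&=\frac a2\big[(1-\kappa t)^2-(1-t)^2\big]\|w-y\|^2\\&\le(1-\kappa)ta\|w-y\|^2\\&\le(1-\kappa)ta\|z-y\|^2+2Lt^2r(r+e).\end{aligned}\tag{18}$$
The last step uses $\|w-y\|^2-\|z-y\|^2\le2\|w-y\|\,\|z-w\|$. Adding (16) and (18) and inserting (17), we obtain
$$\begin{aligned}\Psi_a(w^j,y)-(1-\kappa t)\Psi_{a'}(w,y)&\le Lt^2\big(\tfrac{11}2r^2+3re+2re'+\tfrac12e^2\big)\\&\le Lt^2(8r^2+2e^2+e'^2).\end{aligned}\tag{19}$$

*Step 3: the recursion.* By (14) and (15) with index $j-1$,
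$$\Psi_{a'}(w,y)\le Q_{j-1}-\tfrac38a'e^2,\qquad8r^2+e'^2\le22Q_{j-1}/a'.$$
Thus (19) gives
$$Q_j\le\Big(1-\kappa t+\frac{22Lt^2}{a'}\Big)Q_{j-1}+\Big(\frac a4+2Lt^2-\frac38(1-\kappa t)^2a\Big)e^2.$$
By (13), the coefficient of $e^2$ is at most $a(\frac14+\frac1{32}-\frac{147}{512})<0$. Using (13) again, together with $a/a'\le8/7$ and $Q_{j-1}\ge0$, we get
$$a_jQ_j\le(1+0.26/K)\,a_{j-1}Q_{j-1}.$$
Consequently $a_KQ_K\le\frac32a_0Q_0$. Now $a_K=L$, $Q_0=\psi_{a_0}(w^0)$ and $a_0\le L/(K\tau)^2=400L/(\kappa^2K)$. The claim follows from (15). □

The following method uses $L$ and $\kappa$. It needs no information on the location of $S$ or on the diameter of $X$.

**Algorithm 2**

0. (Initial step) Take $x^0\in X$ and set $k=1$.

1. (Safeguard) Set $K=2^k$ and $a=L/(1+\kappa\sqrt K/20)^2$. Starting from $x^0$, perform $K$ projected gradient steps on $X$, with stepsize $1/(10LK)$, for
$$h(x)=\psi_a(x)+L\|x-x^0\|^2.$$
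Call the result $p^k$.

2. (Sweep) Let $w^0$ be whichever of $p^k$ and $x^{k-1}$ has the smaller value of $\psi_a$. Perform a sweep of length $K$ from $w^0$ and set $x^k=w^K$. Increase $k$ by one and go to step 1.

Computing $x^1,\dots,x^k$ takes at most $6\cdot2^k$ regularized best responses, $2\cdot2^k$ gradients of $\Psi$ and $2k$ values of $\Psi$.

**Theorem 4.1.** *Let (5) and (12) hold and let $S\ne\emptyset$. Put $R=\operatorname{dist}(x^0,S)$ and $\varepsilon_k=600/(\kappa^22^k)$. Then Algorithm 2 satisfies, for all $k\ge1$,*
$$\psi_L(x^k)\le6\varepsilon_kLR^2.\tag{20}$$
*Every cluster point of $\{x^k\}$ is a NNE, and $\operatorname{dist}(x^k,S)\to0$ if $S$ is bounded. If $X$ has finite diameter $D$, then also*
$$\psi_L(x^k)\le18\varepsilon_k^2LD^2,\qquad\psi(x^k)\le9\varepsilon_kLD^2.\tag{21}$$

*Proof.* Condition (H2) holds with $\lambda=L$. Since $a\le L$, the function $h$ is convex by Proposition 2.1. Adding the conditions (3) at two points shows that $y^a$ is $(1+L/a)$-Lipschitz on $X$. By (2) and $L/a\le2K$, the gradient of $h$ has Lipschitz constant at most
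$$(L+a)(2+L/a)+2L\le10LK.$$
A projected gradient step from $p$ to $p^+$ therefore satisfies the standard inequality [2]
$$h(p^+)\le h(u)+5LK\big(\|p-u\|^2-\|p^+-u\|^2\big)\qquad\text{for all }u\in X.$$
The choice $u=p$ shows that $h$ does not increase. Now let $u$ be a point of $S$ nearest to $x^0$, and sum over the $K$ steps. This gives
$$\psi_a(p^k)\le h(p^k)\le h(u)+5LR^2=6LR^2.$$
The number $a$ equals the parameter $a_0$ of the sweep. So Proposition 4.1 yields
$$\psi_L(x^k)\le\varepsilon_k\min\{6LR^2,\ \psi(x^{k-1})\}.\tag{22}$$
This proves (20). The convergence statements follow from continuity of $\psi_L$ and Proposition 3.1.

Let $D<\infty$, so that $R\le D$. By concavity, $\Psi(x,x+t(y-x))\ge t\Psi(x,y)$ for $t\in(0,1]$. Hence
$$\psi(x)\le\psi_L(x)/t+tLD^2/2\qquad\text{for all }x\in X,\ t\in(0,1].\tag{23}$$

We prove (21) by induction. For $k=1$ its first inequality follows from (20), since $\varepsilon_1\ge1$. Suppose that the first inequality holds for $k$. If $6\varepsilon_k\le1$, then (23) with $t=6\varepsilon_k$ gives $\psi(x^k)\le6\varepsilon_kLD^2$. Otherwise, (23) with $t=1$ and (20) give $\psi(x^k)\le(6\varepsilon_k+\frac12)LD^2\le9\varepsilon_kLD^2$. So the second inequality holds for $k$. Then (22) and $\varepsilon_k=2\varepsilon_{k+1}$ give the first inequality for $k+1$. □

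We finally show that these rates cannot be improved. A method is given $X$ and $x^0=0$, and it learns the payoffs through queries. A *query* at $(x,\alpha)\in\mathbb R^n\times(0,\infty)$ returns $y^\alpha(x)$ and all the values $\theta_i(x)$ and gradients $\nabla\theta_i(x)$. For a fixed number of players, Algorithm 2 computes $x^k$ with $O(2^k)$ queries.

The proof uses the resisting oracle of Nemirovsky and Yudin [13] and a bilinear chain, as in the lower bounds for saddle point problems on bounded sets [16]. To these we add a third player, whose variable hides a nearby equilibrium.

**Theorem 4.2.** *Let $L,R>0$ and $D\in[4R,\infty]$, and let $K\ge1$ be an integer. For every deterministic method that returns a feasible point after $K$ queries, there is a three-player GNEP in dimension $3(2K+3)$ with the following properties. It satisfies (5) with $\kappa=1$, condition (12), $0\in X$, $\operatorname{diam}X\le D$ and $\operatorname{dist}(0,S)\le R$. The returned point $x$ satisfies*
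$$\psi_L(x)\ge10^{-7}L\min\Big\{\frac{R^2}K,\frac{D^2}{K^2}\Big\}.$$
*If $D=4R$, then also $\psi(x)\ge10^{-7}LD^2/K$.*

*Proof.* By scaling the payoffs we may assume $L=30$. Put
$$m=K+1,\qquad\nu=2m+1,\qquad\mu=\frac1{2m},\qquad\varepsilon=\min\Big\{R\sqrt\mu,\frac D{16m}\Big\}.$$

*Step 1: a family of games.* The players control $u,v,w\in\mathbb R^\nu$. Let $X=Y\times W$, where $Y\subseteq\mathbb R^{2\nu}$ and $W\subset\mathbb R^\nu$ are the closed balls about the origin of radii $D/4$ and $R$. If $D=\infty$, then $Y$ is the whole space. In all cases $\operatorname{diam}X\le D$.

Let $p_1,\dots,p_m$ and $q_0,\dots,q_m$ be two orthonormal systems in $\mathbb R^\nu$, and let $\xi\in\mathbb R^\nu$ be a unit vector. With $c_1=m^{-1/2}$ and $c_j=1$ for $j>1$, define
$$A=\sum_{j=1}^m(c_jq_{j-1}-q_j)p_j^T,\qquad b=\varepsilon q_0,\qquad\varphi(t)=\sin^2\frac{\pi t}2,\qquad\sigma(t)=\frac{\varepsilon^2}\mu\sin\frac{\mu t}\varepsilon.$$
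The payoffs are
$$\begin{aligned}\theta_1&=\tfrac\mu2\|u\|^2+\langle Au,v\rangle,\\ \theta_2&=\tfrac\mu2\|v\|^2-\langle Au,v\rangle+\langle b,v\rangle-\varphi(\langle\xi,w\rangle/R)\,\sigma(\langle q_0,v\rangle),\\ \theta_3&=0.\end{aligned}$$
Since $|\varphi|\le1$ and $|\sigma''|\le\mu$, each payoff is convex in its own variable. The pseudo-gradient vanishes at $(0,0,R\xi)$, so this point is a NNE.

We have $\|A\|\le2$, $\mu\le1/4$ and $\varepsilon^2\le\mu R^2$. The Hessian of the last term of $\theta_2$ has norm at most $\pi^2/2+\pi/4<6$. Thus the Hessians of $\theta_1$ and $\theta_2$ have norms at most $3$ and $9$. The Hessian of $\Psi$ has norm at most $24$, which gives (12).

Let $x=(u,v,w)\in X$ and $y=y^\alpha(x)$. Since $\theta_3=0$ and $X=Y\times W$, the third block of $y$ is $w$. For fixed $w$, the sum $\theta_1+\theta_2$ is convex in $(u,v)$, while $\theta_1$ is affine in $v$ and $\theta_2$ is affine in $u$. Hence $\Psi(\cdot,y)$ is convex on the segment $[x,y]$. It vanishes at $y$, so (6) holds with $\kappa=1$.

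*Step 2: choice of the vectors.* Let $(u^j,v^j,w^j)$ be the $j$-th query point, and count the returned point as the $m$-th. Fix a unit vector $q_0$. When the $j$-th point is announced, choose unit vectors
$$p_j\perp u^1,\dots,u^j,p_1,\dots,p_{j-1},\qquad q_j\perp v^1,\dots,v^j,q_0,\dots,q_{j-1}.$$
At the end choose $\xi\perp w^1,\dots,w^m$. All these choices are possible because $\nu=2m+1$.

The vectors $Au^j$ and $A^Tv^j$ depend only on the first $j$ terms of $A$. Since $\varphi(0)=\varphi'(0)=0$, the last term of $\theta_2$ and its gradient vanish whenever $w=w^j$. So each query can be answered from the vectors already chosen, and the answer is correct for the final game. The returned point $x=(u,v,w)$ satisfies $\langle q_m,v\rangle=\langle\xi,w\rangle=0$.

*Step 3: the gap at $x$.* Put $\zeta=(u,v)$, $v_0=\langle q_0,v\rangle$ and $f=(\mu u+A^Tv,\ \mu v-Au+b)$. For $\zeta'\in Y$,
$$\Psi(x,(\zeta',w))=\langle f,\zeta-\zeta'\rangle-\frac\mu2\|\zeta-\zeta'\|^2.\tag{24}$$
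Expanding the squares gives
$$\|f\|^2=\mu^2\|u\|^2+\|A^Tv\|^2+\|\mu v+b\|^2+\|Au-b\|^2-\varepsilon^2.$$
The vector $q_0+m^{-1/2}\sum_{j=1}^mq_j$ lies in the kernel of $A^T$ and has squared norm $2$. Hence $\|Au-b\|^2\ge\varepsilon^2/2$. Moreover $\sum_{j=1}^m\langle p_j,A^Tv\rangle=m^{-1/2}v_0$, so $\|A^Tv\|\ge|v_0|/m=2\mu|v_0|$. Therefore
$$\|f\|^2\ge4(\mu v_0)^2+(\mu v_0+\varepsilon)^2-\frac{\varepsilon^2}2\ge\Big(\frac45-\frac12\Big)\varepsilon^2\ge\frac{\varepsilon^2}4.$$

There is a unit vector $g$ with $\langle f,g\rangle\ge\varepsilon/2$ and $\zeta-tg\in Y$ for all $t\in[0,m\varepsilon]$. If $\|\zeta\|\le3m\varepsilon$, take $g=f/\|f\|$ and recall that the radius of $Y$ is at least $4m\varepsilon$. Otherwise take $g=\zeta/\|\zeta\|$, for which $\langle f,g\rangle\ge\mu\|\zeta\|-\varepsilon\ge\varepsilon/2$.

Using (24) with $\zeta'=\zeta-tg$ and $t=\varepsilon/64$, we find
$$\psi_{30}(x)\ge\frac{t\varepsilon}2-16t^2=\frac{\varepsilon^2}{256}.$$
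Since $m\le2K$, we have $\varepsilon^2\ge\min\{R^2/(4K),D^2/(1024K^2)\}$, and the first bound follows. If $D=4R$, then $\varepsilon=D/(16m)$, and the choice $t=m\varepsilon$ gives $\psi(x)\ge m\varepsilon^2/4\ge D^2/(2048K)$. This proves the second bound. □

**Remark 4.1.** For fixed $\kappa$ and fixed $N\ge3$, Theorems 4.1 and 4.2 agree up to a constant factor. We do not claim that the dependence on $\kappa$ is optimal, and the lower bound does not address randomized methods or fixed dimension.

**Remark 4.2.** Let $N_X$ denote the normal cone. Convexity gives $2L\psi_L(x)\le\operatorname{dist}(0,F(x)+N_X(x))^2$. For monotone games satisfying (12), the methods of [5] make this distance $O(LR/K)$, so that $\psi_L=O(LR^2/K^2)$ on any closed convex set. By Theorem 4.1, games satisfying (5) and (12) admit the same order $K^{-2}$ on bounded sets, even without monotonicity. On unbounded sets their optimal order is $K^{-1}$, so they are strictly harder than monotone games.

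## References

[1] Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, *Advances in Neural Information Processing Systems* (2018), vol. 31.

[2] A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM Journal on Imaging Sciences* (2009), vol. 2, pp. 183–202.

[3] G. Bigi, M. Castellani and M. Pappalardo, A new solution method for equilibrium problems, *Optimization Methods and Software* (2009), vol. 24, pp. 895–911.

[4] G. Bigi and M. Passacantando, Gap functions and penalization for solving equilibrium problems with nonlinear constraints, *Computational Optimization and Applications* (2012), vol. 53, pp. 323–346.

[5] Y. Cai, A. Oikonomou and W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, *International Conference on Machine Learning* (2024).

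[6] J. M. Danskin, *The Theory of Max-Min*, Springer, 1967.

[7] A. von Heusinger and C. Kanzow, Optimization reformulations of the generalized Nash equilibrium problem using Nikaido-Isoda-type functions, *Computational Optimization and Applications* (2009), vol. 43, pp. 353–377.

[8] A. von Heusinger and C. Kanzow, Relaxation methods for generalized Nash equilibrium problems with inexact line search, *Journal of Optimization Theory and Applications* (2009), vol. 143, pp. 159–183.

[9] J. Hofbauer and S. Sorin, Best response dynamics for continuous zero-sum games, *Discrete and Continuous Dynamical Systems B* (2006), vol. 6, pp. 215–224.

[10] D. Kim and J. A. Fessler, Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions, *Journal of Optimization Theory and Applications* (2021), vol. 188, pp. 192–219.

[11] P. Latafat, T. Tatarenko and A. Bemporad, Correcting best responses: decision-dependent proximal point methods for monotone games, arXiv:2612.21003 (2026).

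[12] L. Marrinan, F. Yousefian and U. V. Shanbhag, On the sampling-based computation of Nash equilibria under uncertainty via the Nikaido-Isoda function, arXiv:2510.23851 (2025).

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] Yu. Nesterov, Excessive gap technique in nonsmooth convex minimization, *SIAM Journal on Optimization* (2005), vol. 16, pp. 235–249.

[15] H. Nikaido and K. Isoda, Note on non-cooperative convex games, *Pacific Journal of Mathematics* (1955), vol. 5, pp. 807–815.

[16] Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Mathematical Programming* (2021), vol. 185, pp. 1–35.

[17] B. Panicucci, M. Pappalardo and M. Passacantando, On solving generalized Nash equilibrium problems via optimization, *Optimization Letters* (2009), vol. 3, pp. 419–435.

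[18] L. D. Popov, A modification of the Arrow-Hurwicz method for search of saddle points, *Mathematical Notes* (1980), vol. 28, pp. 845–848.

[19] V. Thoma, Z. Shen and N. He, On the connectedness of sublevel sets in invex optimization, arXiv:2604.12045 (2026).

[20] Z. Xiao, U. V. Shanbhag and Y. Xie, Stochastic linesearch methods for stochastic variational inequality problems: parameter-free schemes and non-monotone variants, arXiv:2610.41065 (2026).

[21] D. L. Zhu and P. Marcotte, Modified descent methods for solving the monotone variational inequality problem, *Operations Research Letters* (1993), vol. 14, pp. 111–120.
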